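# Recursive Logit Elicitation: Polynomial-Time RLHF with Unknown Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Can preference feedback teach a language model, in polynomial time, behavior that its base model almost never produces? The XPO algorithm of Xie et al. (2024) addresses the statistical side of this question, but it needs the global minimum of a non-convex loss, and its label complexity can be exponential in the response length. Later polynomial-time exploration methods need a linear representation of the optimal policy in advance.

We give a polynomial-time algorithm, *Recursive Logit Elicitation* (RLE), that also learns the representation. It applies when the optimal KL-regularized policy has low logit rank, a nonlinear class proposed as an abstraction of modern language models. It uses no optimization oracle and no coverage of good responses. Its cost is polynomial in a *latent coherence* parameter, which is small if, at each position, typical prefixes excite the unknown hidden state or typical suffixes reveal it. Polynomial dependence on this parameter is necessary. For randomly perturbed linear recurrent models whose vocabulary exceeds their hidden dimension, the parameter is polynomially bounded whatever the base model. We also exhibit problems that RLE solves in polynomial time and on which XPO needs exponentially many labels.

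## 1 Introduction

Judging a response is often easier than writing one. Reinforcement learning from human feedback (RLHF) might therefore lead a model to behavior that neither its annotators nor its pre-training data could demonstrate. The obstacle is search, since the base model may give the desired responses exponentially small probability.

Xie et al. (2024) asked whether the structure of language modeling makes this search tractable. Their starting point is that the optimal KL-regularized policy encodes the reward of every response. They use this to build an optimistic variant of Direct Preference Optimization (DPO), called XPO, which is label-efficient for policy classes with small coverability or small sequential extrapolation coefficient. Its objective is non-convex, and both coefficients can be exponential for simple sequence models.

Foster, Mhammedi and Rohatgi (2025) obtained a computationally efficient algorithm for the case in which the optimal next-token logits are linear in *known* features. This describes fine-tuning a last layer. It leaves out the case in which the new behavior requires the model to track something it did not track before. Can RLHF discover such a representation efficiently?

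### 1.1 Contributions

We answer this question for policies of *low logit rank* (Golowich, Liu and Shetty, 2025a,b). These are the models whose logits are read from a hidden vector that each token updates linearly. They include all finite-state models, and trained language models have been observed to have approximately this structure. Golowich et al. (2025b) learn such a model by querying its logits. In RLHF the target model does not yet exist, and each of its logits is a log-ratio of two sums over exponentially many continuations.

> *A non-degenerate optimal policy of low logit rank can be learned from pairwise preferences in polynomial time, with no knowledge of its representation and no coverage of its responses.*

To our knowledge, Theorem 3.1 is the first oracle-free polynomial-time RLHF guarantee that combines representation learning with exponentially poor response-level coverage. It also allows stochastic tool outputs or user turns, provided they can be simulated. Three further results describe its scope.

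- Some non-degeneracy condition is necessary, even at rank one (Proposition 2.1).
- The condition holds generically when the vocabulary is larger than the hidden dimension (Corollary 3.1).
- There are non-degenerate problems on which XPO needs exponentially many labels and every fixed linear representation has exponential dimension (Theorem 3.2).

**Technical highlights.** The proof has two parts.

1. *Preferences simulate logit queries.* Suppose a predictor can say when it does not know a logit, and otherwise amplifies the error in its data by at most a factor $\Lambda$. Rollouts that use such predictors at later positions estimate an earlier logit with a bias that is *quadratic* in the prediction error. At inverse-polynomial accuracy this cancels any polynomial $\Lambda$.
2. *A predictor of this kind exists for unknown low-rank representations.* It certifies each prediction with two passes of linear programs over spliced strings. Its answers are accurate on every input, and it need not know whether prefixes or suffixes supply the non-degeneracy at each position.

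### 1.2 Paper Organization

Section 2 gives the model and the basic obstruction. Section 3 states the algorithm and its guarantees, and Section 4 lists open problems. The appendices contain related work and complete proofs.

**Notation.** The vocabulary is $\Sigma=\{0,\dots,A-1\}$. Juxtaposition denotes concatenation, and $z_{\le h}$, $z_{>h}$, $z_{i:j}$ denote substrings. Throughout, $\beta,\varepsilon,\delta\in(0,1]$ and $R\ge1$. Arithmetic operations, $\exp$, $\log$ and calls to the given distributions have unit cost.

## 2 Background

### 2.1 Reinforcement Learning from Human Feedback

A *transcript* is a string $z\in\Sigma^H$. The model writes the positions in a known set $\mathcal I\subseteq[H]$. Every other token is drawn from an environment kernel $P(\cdot\mid z_{<h})$, and the tokens before the first model position form the prompt. When $\mathcal I$ is a final segment of $[H]$, this is the token-level MDP of Xie et al. (2024).

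The reward $r:\Sigma^H\to[0,R]$ is unknown. The base model $\pi_{\rm ref}$ has full support and computable next-token probabilities. The goal is to maximize
$$
J_\beta(\pi)=\mathbb E_\pi\Big[r(z)-\beta\sum_{h\in\mathcal I}\log\frac{\pi(z_h\mid z_{<h})}{\pi_{\rm ref}(z_h\mid z_{<h})}\Big].
$$

The learner may submit any two transcripts $z,z'$ with a common prompt. It receives an independent Bradley–Terry label, which favors $z$ with probability $e^{r(z)}/(e^{r(z)}+e^{r(z')})$. It may also sample from $P(\cdot\mid u)$ at any prefix $u$. In the token-level MDP we use this last ability only to draw prompts.

Define the soft value by $V(z)=r(z)$ on transcripts and, on shorter strings, by
$$
V(u)=\begin{cases}\beta\log\sum_a\pi_{\rm ref}(a\mid u)e^{V(ua)/\beta},&|u|+1\in\mathcal I,\\ \sum_aP(a\mid u)V(ua),&\text{otherwise.}\end{cases}
$$
All values lie in $[0,R]$. The optimal policy is $\pi^\star(a\mid u)=\pi_{\rm ref}(a\mid u)e^{(V(ua)-V(u))/\beta}$, and $J_\beta(\pi^\star)=V(\varnothing)$.

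### 2.2 Low Logit Rank

For $t\in\mathcal I$ and $ua\in\Sigma^t$, define the *relative logit*
$$
G_t(ua)=V(ua)-V(u0)=\beta\log\frac{\pi^\star(a\mid u)}{\pi^\star(0\mid u)}-\beta\log\frac{\pi_{\rm ref}(a\mid u)}{\pi_{\rm ref}(0\mid u)}.
$$
Thus $\pi^\star(a\mid u)\propto\pi_{\rm ref}(a\mid u)e^{G_t(ua)/\beta}$.

A *cut* $h$ turns a function $g:\Sigma^t\to\mathbb R$ into the matrix $[g(uv)]$, with $u\in\Sigma^h$ and $v\in\Sigma^{t-h}$. Its column space $\mathcal C_h(g)$ consists of functions of the prefix $u$. Its row space $\mathcal R_h(g)$ consists of functions of the suffix $v$.

The *logit rank* of a problem is the largest rank of any $G_t$ at any cut. If $\pi^\star$ and $\pi_{\rm ref}$ both have logit rank $d_0$ in the sense of Golowich et al. (2025b), the problem has logit rank at most $2d_0$.

### 2.3 The Insufficiency of Low Rank Alone

With logit queries, low rank suffices for efficient learning. With preferences it does not.

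**Proposition 2.1.** *Let $H\ge2$, $A=2$, $R=1$ and $\beta=1/(4H)$. Any algorithm that finds a $1/4$-optimal policy with probability at least $1/2$ on every problem of logit rank one needs at least $2^H/8$ labels.*

The hard problem rewards one secret string. Halfway along that string, the hidden state is almost never produced by a random prefix, and it has almost no effect under a random suffix. Our condition rules out having both failures at the same cut.

## 3 Recursive Logit Elicitation

### 3.1 The RLE Algorithm

RLE takes unlabeled samples from a *seed distribution* $\mu$ on transcripts. The default is the law of transcripts under $\pi_{\rm ref}$, but any source of text is allowed. Numerical parameters are set in Appendix C.

---

**Algorithm 1: Recursive Logit Elicitation**

Draw $m$ seeds from $\mu$. For each $t\in\mathcal I$, start a copy $\mathsf{Predict}_t$ of Algorithm 2 on their length-$t$ prefixes. Answer its questions with $\mathsf{Measure}$.

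**$\mathsf{Rollout}(w)$.** Extend $w$ to a transcript $z$, drawing environment tokens from $P$. At a model position $h$, call $\mathsf{Predict}_h(z_{<h}a)$ for every $a\in\Sigma$ and draw $z_h$ from
$$\pi_h(a)\propto\pi_{\rm ref}(a\mid z_{<h})\exp\big(\mathsf{Predict}_h(z_{<h}a)/\beta\big).$$
Return $z$ and $\ell=\beta\sum_{h\in\mathcal I,\,h>|w|}\log\big(\pi_h(z_h)/\pi_{\rm ref}(z_h\mid z_{<h})\big)$.

**$\mathsf{Compare}(z,z')$.** Request $n_{\rm lab}$ labels for the pair. Let $k$ be the length of the initial run of equal labels. Return $\sum_{j\le k}1/j$ if this run favors $z$, and its negative otherwise.

**$\mathsf{Measure}(ua)$.** Repeat $n_{\rm roll}$ times: set $(z,\ell)\leftarrow\mathsf{Rollout}(ua)$ and $(z',\ell')\leftarrow\mathsf{Rollout}(u0)$, and record $\mathsf{Compare}(z,z')-\ell+\ell'$. Return the average.

**Main loop.** Repeat $\mathsf{Rollout}(\varnothing)$ until $n_{\rm quiet}$ consecutive episodes raise no question. Freeze the predictors.

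**Output.** The policy $\hat\pi$ samples as in $\mathsf{Rollout}$. If a frozen predictor would ask a question, $\hat\pi$ follows $\pi_{\rm ref}$ for the rest of the episode.

---

A question from $\mathsf{Predict}_t$ causes calls only to predictors at positions after $t$, so the recursion is well founded. Predictors keep their state between calls, which prevents the recursion from growing exponentially.

---

**Algorithm 2: $\mathsf{Predict}$, with length $t$, rank $d$, tolerance $\tau$ and seed list $S$**

**State.** Keep two lists $X,Y$ of strings in $\Sigma^t$, both initially $S$, and a table $\tilde g$ of answers. Below, $a\approx b$ means $|a-b|\le6d\tau$.

On input $z\in\Sigma^t$:

1. **Fill the table.** For each $(x,y,h,b)\in X\times Y\times[t]\times\Sigma$ not handled before, ask for the value at $x_{<h}\,b\,y_{>h}$. If a string is asked about more than once, keep the first answer.

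2. **Forward pass.** For each $s\in S$ and $0\le i<t$, seek $p_i,\dots,p_{t-1}\in\mathbb R^X$ with $\ell_1$ norms at most $2d$, where $p_i$ is the indicator of $s$, such that
$$\sum_{x\in X}p_h(x)\,\tilde g(x_{\le h}y_{>h})\approx\sum_{x\in X}p_{h-1}(x)\,\tilde g(x_{<h}z_hy_{>h})\quad(i<h<t,\ y\in S).\tag{1}$$
At the first infeasible program, append $s_{\le i}z_{>i}$ to $X$ and return to step 1.

3. **Backward pass.** Seek $q_0,\dots,q_t\in\mathbb R^Y$ with $\ell_1$ norms at most $2d$, where $q_t$ is the indicator of the first member of $Y$, such that
$$\sum_{y\in Y}q_{h-1}(y)\,\tilde g(x_{<h}y_{\ge h})\approx\sum_{y\in Y}q_h(y)\,\tilde g(x_{<h}z_hy_{>h})\quad(h\in[t],\ x\in X).\tag{2}$$
If this is infeasible, append $z$ to $Y$ and return to step 1.

4. Return $\sum_yq_0(y)\,\tilde g(y)$.

---

**Motivation.** The backward pass rewrites successively longer suffixes of $z$ as combinations of stored suffixes. Each rewrite is tested only against stored prefixes, so it could be wrong for the prefix that actually occurs in $z$. The forward pass excludes this by certifying that every prefix of $z$ behaves like a bounded combination of stored prefixes.

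### 3.2 Theoretical Guarantees

**Assumption 3.1 (Low logit rank).** The problem has logit rank at most $d$, where $d\ge1$.

The learner knows $d$, but it knows none of the spaces $\mathcal C_h(G_t)$ or $\mathcal R_h(G_t)$. For a linear space $\mathcal F$ of functions and a distribution $\nu$, let
$$\mathrm{coh}(\mathcal F,\nu)=\sup_{0\ne F\in\mathcal F}\frac{\|F\|_\infty^2}{\mathbb E_\nu F^2}.$$
Empty suprema and maxima are taken to be $1$. Let $\mu_{i:j}$ be the law of $z_{i:j}$ under $\mu$.

**Definition 3.1 (Latent coherence).**
$$
\kappa(\mu)=\max_{t\in\mathcal I}\ \max_{0<h<t}\ \min\Big\{\mathrm{coh}\big(\mathcal C_h(G_t),\mu_{1:h}\big),\ \mathrm{coh}\big(\mathcal R_h(G_t),\mu_{h+1:t}\big)\Big\}.
$$

The first term is small when seed prefixes excite every direction of the hidden state. For example, suppose the columns are linear in a hidden state $x(u)$ with $\|x(u)\|\le1$ and $\mathbb E_\mu[xx^\top]\succeq\lambda I$. Then this term is at most $1/\lambda$.

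The second term is small when seed suffixes reveal every direction, so it allows states that the seeds never reach. Take $\mu$ uniform on binary strings, and let $G_t(u1)$ be proportional to $(-1)^{j(u)}$, where $j(u)$ is the length of the common prefix of $u$ and a secret string. The state "correct so far" has probability $2^{-h}$, but the second term is at most $8$.

**Theorem 3.1 (Main guarantee).** *Suppose that Assumption 3.1 holds and that $\kappa(\mu)\le\kappa$ for a known $\kappa$. With probability at least $1-\delta$, RLE returns a policy satisfying $J_\beta(\pi^\star)-J_\beta(\hat\pi)\le\varepsilon$, using at most*
$$
e^{R}\cdot\mathrm{poly}\Big(d,H,A,\kappa,R,\log\tfrac1{\beta\varepsilon\delta}\Big)\cdot\Big(\frac1{\beta^2}+\frac1{\beta\varepsilon}\Big)
$$
*labels and time $\mathrm{poly}(d,H,A,\kappa,e^R,1/\beta,1/\varepsilon,\log(1/\delta))$. Sampling from $\hat\pi$ takes polynomial time and no labels.*

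*The same holds if the rank and coherence bounds are satisfied only by functions $g_t$ with $\|g_t-G_t\|_\infty\le\eta$, where*
$$
\Lambda=400\,d^2H^2\kappa,\qquad \eta=\min\Big\{\frac{\beta}{2H\Lambda^2},\ \frac1\Lambda\sqrt{\frac{\beta\varepsilon}{H}}\Big\}.\tag{3}
$$

**Statistical efficiency.** The bound contains no density ratio between $\pi^\star$ and $\pi_{\rm ref}$, no coverability coefficient and no factor $e^{1/\beta}$. The parameter $\kappa$ concerns only the true problem, so the degenerate members of the model class do not affect it. For even $H$, the problems in Proposition 2.1 have $\kappa=2^{H/2}$ under the base model. Hence $\Omega(\kappa^2)$ labels are necessary in general.

**Computational efficiency.** RLE only samples tokens and solves linear programs. The next result gives problems that it solves and on which XPO fails even with exact optimization.

**Theorem 3.2 (Separation).** *For each $n\ge32$ there is a finite family of token-level problems with a common base model, with $H=A=n+1$, $R=4$ and $\beta=n^{-2}$, and with the following properties. Let $\Pi$ be the set of their optimal policies.*

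1. *Every problem has logit rank at most $n+1$, and latent coherence at most $n+1$ under the base model.*
2. *Suppose an algorithm runs for $T\le e^{n/4}$ rounds, each time comparing two responses drawn from adaptively chosen members of $\Pi\cup\{\pi_{\rm ref}\}$. Whatever policy it outputs, its expected suboptimality is at least $1/5$ on some problem.*
3. *Any linear space containing $G_n$ for every problem in the family has dimension at least $2^{n-1}$.*

Part 2 covers offline DPO, Online DPO and Algorithm 1 of Xie et al. (2024), run with the class $\Pi$ and any optimism coefficient. It does not cover their variant with an arbitrary user-supplied sampler.

**Generic models need no coverage assumption.** Consider a recurrent model with state $x(\varnothing)=0\in\mathbb R^k$ and, for $|ua|=h$,
$$
x(ua)=W_{h,a}\,x(u)+b_{h,a}+\sigma\omega_{h,a},\qquad
\pi^\star(a\mid u)\propto\pi_{\rm ref}(a\mid u)\,e^{\langle c_{h,a},\,x(u)\rangle+c'_{h,a}}.\tag{4}
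$$
All weights are unknown. They are arbitrary subject to $\|W_{h,a}\|_{\rm op}\le1$ and $\|b_{h,a}\|\le1$. The $\omega_{h,a}$ are independent standard Gaussian vectors, and $\sigma\in(0,1]$. Let $\mu_0$ be the law of $0^{h-1}a\,0^{H-h}$ for uniform $h$ and $a$.

**Corollary 3.1.** *Let $A>k$. With probability at least $1-\delta$ over the perturbations, every problem whose optimal policy has the form (4) has logit rank at most $k+1$ and $\kappa(\mu_0)\le\mathrm{poly}(k,H,A,1/\sigma,1/\delta)$. Theorem 3.1 then applies for every full-support base model.*

**Remark 3.1 (Short hints always exist).** Every problem of logit rank $d$ has a list of at most $dH^2$ unlabeled strings whose uniform distribution satisfies $\kappa\le d^2H^2$. For each $(t,h)$, choose at most $d$ prefixes $u_i$ that maximize the absolute determinant of a basis of $\mathcal C_h(G_t)$ evaluated on them, and pad them to length $H$. Cramer's rule gives $\|F\|_\infty^2\le d\sum_iF(u_i)^2$ on this space, and the bound follows.

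**Remark 3.2 (Limitations).** The polynomial in Theorem 3.1 has high degree, and the dependence on $R$ is exponential, as it is for XPO. RLE needs labels on spliced transcripts, including spliced prompts. It tolerates small uniform misspecification, whereas the low rank observed in trained models holds only on average. Latent coherence and coverability are incomparable, so the theorem does not subsume the guarantee for XPO.

### 3.3 Proof Sketch for Theorem 3.1

Suppose every answer so far has error at most $\eta$. We show that every prediction then has error at most $\Lambda\eta$. A volume argument also shows that each predictor asks only polynomially many questions during the whole run.

The regularized return of a rollout from $w$ estimates $V(w)$, with bias equal to $\beta$ times the KL divergence from the rollout policy to $\pi^\star$. This divergence is quadratic in the logit error, so the bias is at most
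$$\frac{H(\Lambda\eta)^2}{2\beta}\le\frac\eta4.$$
Averaging enough rollouts therefore gives a new answer that again has error at most $\eta$. The same accuracy is maintained at all $H$ levels of the recursion.

## 4 Discussion

The link between rewards and optimal log-probabilities lets a learner query the logits of a policy that has not yet been trained. For low logit rank, this is enough to learn the representation in polynomial time.

Three questions remain. Can the analysis tolerate average-case approximate rank? Is it enough for each hidden *direction* to be excited or revealed, rather than the whole state at each cut? Does a gradient-based method achieve a similar guarantee?

## References

- Angluin, D. (1987). Learning regular sets from queries and counterexamples. *Information and Computation*.
- Awerbuch, B., and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *JCSS*.
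- Beimel, A., Bergadano, F., Bshouty, N., Kushilevitz, E., and Varricchio, S. (2000). Learning functions represented as multiplicity automata. *JACM*.
- Chen, F., Jia, Z., Rakhlin, A., and Xie, T. (2025). Outcome-based online reinforcement learning: Algorithms and fundamental limits. arXiv:2505.20268.
- DeGroot, M. (1959). Unbiased sequential estimation for binomial populations. *Annals of Mathematical Statistics*.
- Du, S., Lee, J., Mahajan, G., and Wang, R. (2020). Agnostic Q-learning with function approximation in deterministic systems. *NeurIPS*.
- Foster, D., Mhammedi, Z., and Rohatgi, D. (2025). Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453.
- Golowich, N., Liu, A., and Shetty, A. (2025a). Sequences of logits reveal the low rank structure of language models. Preprint.
- Golowich, N., Liu, A., and Shetty, A. (2025b). Provably learning from modern language models via low logit rank. arXiv:2512.09892.
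- Huang, A., Jiang, N., Kakade, S., Malladi, S., Krishnamurthy, A., and Foster, D. (2026). A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467.
- Kim, J., Yun, J., Lee, J., and Jun, K.-S. (2026). Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421.
- Krishnamurthy, A., and Singh, A. (2013). Low-rank matrix and tensor completion via adaptive sampling. *NeurIPS*.
- Li, L., Littman, M., and Walsh, T. (2008). Knows what it knows: A framework for self-aware learning. *ICML*.
- Liu, A., and Moitra, A. (2024). Model stealing for any low-rank language model. arXiv:2411.07536.
- Rafailov, R., Hejna, J., Park, R., and Finn, C. (2024). From $r$ to $Q^*$: Your language model is secretly a Q-function. *COLM*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
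- Xie, T., Foster, D., Krishnamurthy, A., Rosset, C., Awadallah, A., and Rakhlin, A. (2024). Exploratory preference optimization. arXiv:2405.21046.
- Xiong, W., et al. (2024). Building math agents with multi-turn iterative preference learning. Preprint.

## A Related Work

**Statistical theory of RLHF.** Xie et al. (2024) and Chen et al. (2025) allow general function approximation and assume that an optimistic objective can be optimized exactly. Kim et al. (2026) and Huang et al. (2026) analyze on-policy training under coverage conditions. The identity in Lemma C.1 is due to Rafailov et al. (2024) and Xie et al. (2024) for deterministic transitions. Xiong et al. (2024) give a multi-turn form.

**Computationally efficient exploration.** The closest result is the multi-turn algorithm of Foster et al. (2025), which assumes known linear features. It needs no coherence condition, and its running time depends on token-level coverage rather than vocabulary size. The idea that KL regularization controls error propagation comes from that work. They also prove a computational lower bound for algorithms that sample from their own policy class, whereas Theorem 3.2 is information-theoretic. Recursive exploration of uncertain states appears in Du et al. (2020), and our predictors are a query-based form of the KWIK learners of Li et al. (2008).

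**Learning sequence models from queries.** Tables of spliced strings go back to Angluin (1987) and Beimel et al. (2000). Liu and Moitra (2024) learn low-rank distributions from conditional samples. Golowich et al. (2025b) learn low logit rank models from logit queries, and we borrow their use of a linear program to keep coefficients bounded along a sequence. Both works query the target directly and guarantee accuracy under its distribution. Our recursion needs certified accuracy on adaptively chosen strings, which the two-pass test provides. Krishnamurthy and Singh (2013) showed that one-sided coherence suffices for adaptive matrix completion.

## B Technical Tools

We use three standard inequalities.

- **Hoeffding's lemma.** If $Z$ lies in an interval of length $L$, then $\log\mathbb Ee^{Z-\mathbb EZ}\le L^2/8$.
- **Azuma's inequality.** Martingale differences with $|Z_i|\le c_i$ satisfy $\mathbb P(|\sum_iZ_i|>x)\le2\exp(-x^2/(2\sum_ic_i^2))$.
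- **Matrix Chernoff** (Tropp, 2012). If $\phi_1,\dots,\phi_m\in\mathbb R^d$ are i.i.d., $\mathbb E\phi_i\phi_i^\top=I$ and $\|\phi_i\|^2\le\kappa$, then $\frac1m\sum_i\phi_i\phi_i^\top\succeq I/2$ except with probability $de^{-m/(8\kappa)}$.

The next lemma adapts the spanner argument of Awerbuch and Kleinberg (2008).

**Lemma B.1.** *Let $w_1,w_2,\dots$ have norm at most $B$ in a normed space of dimension at most $d$, and let $0<\tau\le B$. Call $w_k$ new if there is no $c$ with $\|c\|_1\le2d$ and $\|w_k-\sum_{j<k}c_jw_j\|\le\tau$. At most $d\log_2(2dB/\tau)$ vectors are new.*

*Proof.* Let the dimension be $d'\ge1$, since the case $d'=0$ is trivial. Choose $d'$ vectors in the unit ball with maximal absolute determinant, and normalize that determinant to $1$. Scale these vectors by $\tau/(2d)$ to form an initial basis.

When a new vector arrives, expand it in the current basis. Suppose all coefficients had absolute value at most $2$. Dropping the surviving initial vectors would give a combination of earlier $w_j$ with weight at most $2d$ and error at most $\tau$, a contradiction. So some coefficient exceeds $2$ in absolute value. Replacing the corresponding basis vector by the new vector more than doubles the absolute determinant.

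The absolute determinant starts at $(\tau/2d)^{d'}$ and never exceeds $B^{d'}$, which proves the bound. ∎

## C Proof of Theorem 3.1

Section C.1 reduces RLHF to logit prediction without using low rank. Section C.2 analyzes Algorithm 2, and Section C.3 combines the two.

### C.1 From Preferences to Logits

**Definition C.1.** An *$(N,\Lambda,\eta)$-predictor* for $G:\Sigma^t\to\mathbb R$ is a deterministic procedure that receives an arbitrary sequence of strings and returns a number for each. It may ask for values of $G$ at strings of its choice, and its state changes only during calls in which it asks. As long as all answers received are within $\eta$ of $G$, it asks at most $N$ questions in total, and every number it returns is within $\Lambda\eta$ of $G$.

**Theorem C.1 (General reduction).** *Let $N,\Lambda\ge1$, and define $\eta$ from $\Lambda$ as in (3). Run Algorithm 1 with any $(N,\Lambda,\eta)$-predictors for the functions $G_t$, and with*
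$$
n_{\rm lab}=\Big\lceil2e^R\log\frac4\eta\Big\rceil,\quad
n_{\rm roll}=\Big\lceil\frac{16(HR^2+2L^2)}{\eta^2}\log\frac{4HN}\delta\Big\rceil,\quad
n_{\rm quiet}=\Big\lceil\frac{2R}\varepsilon\log\frac{4HN}\delta\Big\rceil,
$$
*where $L=1+\log n_{\rm lab}$. With probability at least $1-\delta$, it returns an $\varepsilon$-optimal policy after at most $HNn_{\rm roll}n_{\rm lab}$ labels and $2HN(n_{\rm roll}+n_{\rm quiet})$ rollouts.*

The proof uses three lemmas.

**Lemma C.1.** *The output $(z,\ell)$ of $\mathsf{Rollout}(w)$ satisfies $r(z)-\ell=V(w)+\sum_{h>|w|}\xi_h$, where*
$$
\xi_h=\begin{cases}-\beta\log\dfrac{\pi_h(z_h)}{\pi^\star(z_h\mid z_{<h})},&h\in\mathcal I,\\[2mm] V(z_{\le h})-V(z_{<h}),&h\notin\mathcal I.\end{cases}
$$
*This holds for any choice of the distributions $\pi_h$.*

*Proof.* Telescope $r(z)-V(w)$ along $z$. At a model position, the increment of $V$ equals $\beta\log\big(\pi^\star(z_h\mid z_{<h})/\pi_{\rm ref}(z_h\mid z_{<h})\big)$. ∎

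At an environment position, $\xi_h$ has conditional mean zero and $|\xi_h|\le R$.

**Lemma C.2.** *Suppose the predictions used at a model position $h$ have errors at most $\gamma$. Given the past, $\xi_h$ lies in an interval of length $2\gamma$ and has mean in $[-\gamma^2/(2\beta),0]$.*

*Proof.* We have $\pi_h\propto\pi^\star e^{\Delta/\beta}$ with $|\Delta|\le\gamma$. Thus $\xi_h$ equals $-\Delta(z_h)$ plus a constant, and its mean is $-\beta\,\mathrm{KL}(\pi_h\|\pi^\star)$. By Hoeffding's lemma,
$$\mathrm{KL}(\pi_h\|\pi^\star)=\mathbb E_{\pi_h}[\Delta/\beta]+\log\mathbb E_{\pi_h}e^{-\Delta/\beta}\le\frac{\gamma^2}{2\beta^2}.\qquad∎$$

The routine $\mathsf{Compare}$ is a truncated form of inverse binomial sampling (DeGroot, 1959).

**Lemma C.3.** *The output of $\mathsf{Compare}(z,z')$ lies in $[-L,L]$, and its mean is within $\eta/4$ of $r(z)-r(z')$.*

*Proof.* The range follows from $\sum_{j\le k}1/j\le1+\log k$. Let $p$ be the probability that a label favors $z$, and write $M=n_{\rm lab}$. The mean is $\sum_{j\le M}(p^j-(1-p)^j)/j$. The infinite series equals $\log\frac p{1-p}=r(z)-r(z')$.

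Put $q=\max\{p,1-p\}$. Then $1-q\ge e^{-R}/2$, so $M(1-q)\ge\log(4/\eta)\ge1$. The omitted tail is at most $q^M/(M(1-q))\le\eta/4$ in absolute value. ∎

**Proof of Theorem C.1.**

*Step 1: all measurements are accurate.* Call a measurement bad if its error exceeds $\eta$. Until the first bad measurement is returned, each predictor asks at most $N$ questions, and all predictions have error at most $\gamma=\Lambda\eta\le1/2$.

Fix $t\in\mathcal I$ and $j\le N$. Consider the call $\mathsf{Measure}(ua)$ that answers the $j$th question at position $t$. By Lemma C.1, the error of one repetition is
$$
\big[\mathsf{Compare}(z,z')-r(z)+r(z')\big]+\sum_{h>t}\xi_h-\sum_{h>t}\xi'_h.\tag{5}
$$

List the terms of (5), over all repetitions, in the order in which they are drawn. Center each by its conditional mean given the entire earlier execution, including all nested calls. Replace a term by zero if this call never occurs, or if a bad measurement has been returned before the term is drawn. The result is a martingale difference sequence. Each repetition contributes at most $2H$ terms bounded by $R$ and one term bounded by $2L$.

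Suppose this call returns the first bad measurement. Then no term was replaced. By Lemmas C.2 and C.3, the conditional means in each repetition sum to at most
$$\frac\eta4+\frac{H\gamma^2}{2\beta}\le\frac\eta2$$
in absolute value, because the two rollouts contribute with opposite signs. The martingale must therefore exceed $n_{\rm roll}\eta/2$ in absolute value. By Azuma's inequality, this has probability at most
$$2\exp\Big(-\frac{n_{\rm roll}\,\eta^2}{16(HR^2+2L^2)}\Big)\le\frac{\delta}{2HN}.$$
A union bound over $(t,j)$ shows that, with probability at least $1-\delta/2$, no measurement is bad. On this event there are at most $HN$ measurements.

*Step 2: the frozen predictors rarely ask.* Divide the main loop into phases, ending a phase whenever an episode raises a question. On the event of Step 1 there are at most $HN+1\le2HN$ phases, each with at most $n_{\rm quiet}$ episodes. This gives the stated resource bounds.

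Within a phase, the predictors do not change until a question is asked. If the probability that an episode raises a question exceeds $\varepsilon/(2R)$, the phase ends the algorithm with probability at most $e^{-n_{\rm quiet}\varepsilon/(2R)}\le\delta/(4HN)$. Take a union bound over the first $2HN$ phases. Outside a further event of probability $\delta/2$, the policy $\hat\pi$ switches to $\pi_{\rm ref}$ with probability at most $\varepsilon/(2R)$.

*Step 3: suboptimality.* Taking expectations in Lemma C.1 gives
$$
J_\beta(\pi^\star)-J_\beta(\hat\pi)=\mathbb E_{\hat\pi}\sum_{h\in\mathcal I}\beta\,\mathrm{KL}\big(\hat\pi(\cdot\mid z_{<h})\,\|\,\pi^\star(\cdot\mid z_{<h})\big).
$$
Definition C.1 applies to every possible next input, so a frozen predictor is accurate whenever it answers without asking. Each term before a switch is thus at most $\gamma^2/(2\beta)\le\varepsilon/(2H)$.

After a switch at a prefix $u$, Lemma C.1 shows that the remaining terms have expected sum $V(u)-\mathbb E_{\pi_{\rm ref}}[r(z)\mid u]\le R$. The total is at most $\varepsilon/2+R\cdot\varepsilon/(2R)=\varepsilon$. ∎

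### C.2 Certified Prediction with an Unknown Representation

Fix $g:\Sigma^t\to[-B,B]$, a list $S$ of $m\ge1$ seeds, and $K\ge1$. Call a cut $h$ *left-normed* if
$$\|F\|_\infty\le K\max_{s\in S}|F(s_{\le h})|\quad\text{for all }F\in\mathcal C_h(g),$$
and *right-normed* if
$$\|F\|_\infty\le K\max_{s\in S}|F(s_{>h})|\quad\text{for all }F\in\mathcal R_h(g).$$
The cut $0$ is always left-normed.

**Theorem C.2.** *Suppose $g$ has rank at most $d$ at every cut, and each cut $0<h<t$ is left-normed or right-normed. Let $0<\tau\le B$ and $D=d\log_2(2dB/\tau)$. As long as its answers are within $\tau$ of $g$, Algorithm 2 asks at most $tA(m+tD)^2$ questions in total, and every prediction has error at most $62\,d^2t^2K^2\tau$.*

*Proof.* Each side of (1) or (2) changes by at most $2d\tau$ when $\tilde g$ is replaced by $g$. In particular, the two sides of a satisfied constraint differ by at most $10d\tau$ when evaluated with $g$.

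*Step 1: the lists stay short.* At each cut $h$, apply Lemma B.1 with the sup norm to the rows $g(x_{\le h}\,\cdot)$, taken in the order of $X$. Do the same for the columns $g(\cdot\,y_{>h})$, taken in the order of $Y$.

Consider the forward program for $(s,i)$, and put $w=s_{\le i}z_{>i}$. Suppose that appending $w$ would add no new row at any cut $i<h<t$. Then for each such $h$ there is $p_h$ with $\|p_h\|_1\le2d$ and
$$\Big\|g(w_{\le h}\,\cdot)-\sum_xp_h(x)\,g(x_{\le h}\,\cdot)\Big\|_\infty\le\tau.$$
The prescribed $p_i$ satisfies this with error zero. For these vectors, both sides of (1) are within $\tau+2d\tau\le3d\tau$ of $g(w_{\le h}y_{>h})$, so the program is feasible. Each string appended to $X$ is therefore new at some cut, and $|X|\le m+tD$.

Similarly, suppose that appending $z$ would add no new column at any cut $0\le h<t$. Choose $q_h$ to represent $g(\cdot\,z_{>h})$ within $\tau$. The prescribed $q_t$ represents the empty suffix exactly. Both sides of (2) are then within $3d\tau$ of $g(x_{<h}z_{\ge h})$, so the backward program is feasible. Hence $|Y|\le m+tD$.

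Thus every call terminates, and the number of questions is at most $tA|X||Y|\le tA(m+tD)^2$.

*Step 2: the forward pass certifies every prefix.* Suppose the algorithm returns on input $z$. We claim that for each $0\le j<t$ there is $c\in\mathbb R^X$ with
$$
\|c\|_1\le2dK,\qquad\Big\|g(z_{\le j}\,\cdot)-\sum_xc(x)\,g(x_{\le j}\,\cdot)\Big\|_\infty\le10\,dtK^2\tau.\tag{6}
$$

Let $i\le j$ be the last left-normed cut. On $\mathcal C_i(g)$, the value $F(z_{\le i})$ is a linear functional of the vector $(F(s_{\le i}))_{s\in S}$, with norm at most $K$ relative to $\ell_\infty$. By the Hahn–Banach theorem, there is $\lambda\in\mathbb R^S$ with $\|\lambda\|_1\le K$ and
$$g(z_{\le i}v)=\sum_s\lambda_s\,g(s_{\le i}v)\quad\text{for all }v\in\Sigma^{t-i}.\tag{7}$$

Fix $s$, put $w=s_{\le i}z_{>i}$, and let $(p^s_h)$ solve the forward program for $(s,i)$. Define
$$E_h(v)=\sum_xp^s_h(x)\,g(x_{\le h}v)-g(w_{\le h}v).$$
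Then $E_i=0$. For $i<h\le j$, the function
$$
v\mapsto E_h(v)-E_{h-1}(z_hv)=\sum_xp^s_h(x)\,g(x_{\le h}v)-\sum_xp^s_{h-1}(x)\,g(x_{<h}z_hv)
$$
belongs to $\mathcal R_h(g)$. By (1), its absolute value on seed suffixes is at most $10d\tau$. By the choice of $i$, the cut $h$ is right-normed. Hence $\|E_h\|_\infty\le\|E_{h-1}\|_\infty+10dK\tau$, and so $\|E_j\|_\infty\le10dtK\tau$.

Now set $c=\sum_s\lambda_sp^s_j$, and apply (7) to suffixes that begin with $z_{i+1:j}$. This proves (6).

*Step 3: the backward pass is accurate.* For $0\le j<t$ and $u\in\Sigma^j$, let
$$
\Delta_j(u)=\sum_yq_j(y)\,g(uy_{>j})-\sum_yq_{j+1}(y)\,g(uz_{j+1}y_{>j+1}).
$$
This is a combination of columns with total absolute weight at most $4d$. By (2), $|\Delta_j(x_{\le j})|\le10d\tau$ for every $x\in X$. With $c$ as in (6),
$$
|\Delta_j(z_{\le j})|\le\Big|\sum_xc(x)\Delta_j(x_{\le j})\Big|+4d\cdot10\,dtK^2\tau\le60\,d^2tK^2\tau.
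$$
These terms telescope:
$$\sum_{j=0}^{t-1}\Delta_j(z_{\le j})=\sum_yq_0(y)\,g(y)-g(z).$$
Using $\tilde g$ in the returned value adds at most $2d\tau$, so the total error is at most $62\,d^2t^2K^2\tau$. ∎

### C.3 Completing the Proof

We prove the version with approximating functions $g_t$. The exact case is $g_t=G_t$.

Draw $m=\lceil8\kappa\log(2dH^2/\delta)\rceil$ seeds. For each $(t,h)$, take whichever of the two spaces in Definition 3.1 has coherence at most $\kappa$. Let $\phi$ be an orthonormal basis of this space under the corresponding marginal of $\mu$. The coherence bound gives $\|\phi(\cdot)\|^2\le\kappa$ everywhere.

By matrix Chernoff and a union bound, with probability at least $1-\delta/2$, every $F$ in each of these spaces satisfies
$$\|F\|_\infty^2\le\kappa\,\mathbb EF^2\le2\kappa\max_{\text{seeds}}F^2.$$
On this event, every cut is left-normed or right-normed with $K^2=2\kappa$.

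Round each answer to the nearest multiple of $\eta$ before storing it. An answer within $\eta$ of $G_t$ is then within $3\eta$ of $g_t$. Apply Theorem C.2 with $\tau=3\eta$ and $B=2R$. Every prediction is within $372\,d^2H^2\kappa\eta+\eta\le\Lambda\eta$ of $G_t$. The lists and the table change only in calls that ask questions. Algorithm 2 is therefore an $(N,\Lambda,\eta)$-predictor for $G_t$, with
$$N=\big\lceil HA\,\big(m+Hd\log_2(2dR/\eta)\big)^2\big\rceil.$$

Apply Theorem C.1 with failure probability $\delta/2$. Up to logarithmic factors, the number of labels is at most
$$
R^2e^RAH^3(\kappa+dH)^2\Big(\frac{H^2\Lambda^4}{\beta^2}+\frac{H\Lambda^2}{\beta\varepsilon}\Big).
$$

Each rollout directly makes at most $HA$ predictor calls. Each call solves polynomially many linear programs of polynomial size. After division by $\eta$, their coefficients are integers with $O(\log(dR/\eta))$ bits, so they can be solved in polynomial time. The same bound applies to sampling from $\hat\pi$. ∎

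## D Additional Proofs

### D.1 Proof of Proposition 2.1

Let $\mathcal I=[H]$, let $\pi_{\rm ref}$ be uniform, and let $r(z)=\mathbf 1\{z=\theta\}$ for a uniformly random $\theta\in\{0,1\}^H$. The value $V$ vanishes off the prefixes of $\theta$, so $G_t$ is supported on the single string $\theta_{<t}1$. The logit rank is one. The two coherences at cut $h$ are $2^h$ and $2^{t-h}$, so $\kappa=2^{\lfloor H/2\rfloor}$.

We have $J_\beta(\pi^\star)\ge1-\beta H\log2>3/4$ and $J_\beta(\pi)\le\pi(\theta)$. A $1/4$-optimal policy must therefore give $\theta$ probability greater than $1/2$.

Until $\theta$ is submitted, all labels are fair coins. Couple the algorithm to a run in which every label is a fair coin. That run is independent of $\theta$. With $T$ labels it submits at most $2T$ strings, and its output gives probability above $1/2$ to at most one string. The success probability is thus at most $(2T+1)2^{-H}$, which forces $T\ge2^H/8$. ∎

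### D.2 Proof of Theorem 3.2

**Construction.** The model writes every position. At positions $1,\dots,n$, the base model gives probability $1/2$ to token $0$ and $1/(2n)$ to each other token. At the last position it gives probability $2^{-n}/n$ to each nonzero token.

A problem is indexed by a lower triangular matrix $M\in\mathbb F_2^{n\times n}$ with unit diagonal and a vector $c\in\mathbb F_2^n$. For $u\in\Sigma^n$, let $b_j=\mathbf 1\{u_j\ne0\}$ and $y=Mb+c$. Regard $y$ as a vector in $\{0,1\}^n$, with Hamming weight $|y|$. Define
$$
\phi_0=\frac14+\frac{|y|}{2n},\qquad\phi_j=y_j-\frac1n\sum_{i<j}y_i\quad(1\le j\le n),
$$
$$
\psi=\beta\log\sum_a\pi_{\rm ref}(a\mid u)e^{\phi_a/\beta},\qquad r(ua)=3-\frac{|y|}{2n}+\phi_a-\psi.
$$
Since $|\phi_a|\le1$ and $0\le\psi\le1$, the reward lies in $[0,4]$.

For $|u|=n$ we get $V(u)=3-|y|/(2n)$. Under the base model, each $y_t$ is uniform given the earlier tokens. Hence, for $|u|=t\le n$, the value $V(u)$ is a constant depending on $t$, minus $\sum_{i\le t}y_i/(2n)$. It follows that
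$$
G_t(ua)=-\frac{\mathbf 1\{a\ne0\}}{2n}(-1)^{y_t(u0)}\quad(t\le n),\qquad G_{n+1}(ua)=\phi_a-\phi_0.
$$

**Part 1.** At any cut $h<t$, the columns of $G_t$ lie in the span of at most $n+1$ parity characters of $b_{\le h}$. These are the constant character and those given by the truncated rows of $M$. Distinct characters are orthonormal under the base model and bounded by $1$. The rank and the column coherence are therefore at most $n+1$.

**Part 2.** We use two facts.

First, every policy in $\Pi\cup\{\pi_{\rm ref}\}$ ends with a nonzero token with probability at most $(n+1)e^{-n/2}$. This is immediate for $\pi_{\rm ref}$. Under a member of $\Pi$, each bit $y_j$ of its own problem equals $1$ with probability at most $e^{-1/(2n\beta)}=e^{-n/2}$. When $y=0$ we have $\phi_0>\phi_j$ for all $j\ge1$, so a nonzero last token has probability at most $2^{-n}$.

Second, $r(u0)=13/4-\psi$ is almost constant on $\{y\ne0\}$. If $j$ is the first index with $y_j=1$, then $\phi_j=1$, every other $\phi_i$ with $i\ge1$ is at most $1-1/n$, and $\phi_0\le3/4$. Therefore
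$$
e^{\psi/\beta}=\frac{2^{-n}}n\,e^{n^2}(1+\zeta),\qquad0\le\zeta\le ne^{-n}+n2^ne^{-n^2/4}\le2ne^{-n}.
$$
The rewards of two such responses differ by at most $2\beta ne^{-n}\le e^{-n}$. Their label is within $e^{-n}$ of a fair coin in total variation.

Choose the problem uniformly at random, and couple the algorithm to a run with fair-coin labels. That run is independent of $(M,c)$, so each of its responses has $y=0$ with probability $2^{-n}$. By the two facts, the coupling fails with probability at most
$$T\big(2(n+1)e^{-n/2}+2\cdot2^{-n}+e^{-n}\big)\le3nTe^{-n/2}.$$

In the fair-coin run, a response from the output policy has $\mathbb E|y|/(2n)=1/4$. Also $0\le|y|/(2n)\le1/2$ always. For every problem,
$$J_\beta(\hat\pi)\le\mathbb E_{\hat\pi}V(z_{\le n})=3-\mathbb E_{\hat\pi}\frac{|y|}{2n},\qquad J_\beta(\pi^\star)\ge3-\beta n\log2\ge3-\frac1n.$$
For $T\le e^{n/4}$ and $n\ge32$, the average suboptimality is thus at least
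$$\frac14-\frac1n-\frac32ne^{-n/4}\ge\frac15.$$

**Part 3.** As the last row of $M$ varies, $G_n(\cdot\,1)$ runs through nonzero multiples of all $2^{n-1}$ characters of $b_{<n}$. These are linearly independent. ∎

### D.3 Proof of Corollary 3.1

For fixed $v$, the state $x(uv)$ is affine in $x(u)$. At any cut $h<t$, every member of $\mathcal C_h(G_t)$ is therefore affine in $x(u)$, and the rank is at most $k+1$.

Put $\gamma=\delta/(2Hk)$. For each $h$, let $Z_h$ be the $k\times k$ matrix with rows $x(0^{h-1}a)-x(0^h)$, for $a=1,\dots,k$. Conditional on the perturbations of token $0$, these rows are independent Gaussians with covariance $\sigma^2I$.

Project one row onto a unit vector orthogonal to the others. This shows that its distance from their span is below $\sigma\gamma$ with probability at most $\gamma$. The column norms of $Z_h^{-1}$ are the reciprocals of these distances. With probability at least $1-\delta/2$, they are all at most $1/(\sigma\gamma)$, for every $h$.

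Next apply Markov's inequality to $\sum_{h,a}\|\omega_{h,a}\|^2$. With probability at least $1-\delta/2$, every state has norm at most $B=H(1+\sqrt{2HAk/\delta})$.

On both events, let $F$ be affine in $x(u)$ and satisfy $|F(0^{h-1}a)|\le1$ for $0\le a\le k$. Its slope $c$ satisfies $\|Z_hc\|_\infty\le2$, so $\|c\|\le2k/(\sigma\gamma)$. Hence $\|F\|_\infty\le1+4kB/(\sigma\gamma)$. Each of these $k+1$ prefixes has probability at least $1/(HA)$ under $\mu_0$. By homogeneity,
$$\kappa(\mu_0)\le HA\Big(1+\frac{4kB}{\sigma\gamma}\Big)^2.\qquad∎$$
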